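# Mergeable Sub-samples that Match the Best Linear Sketch

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weighted sub-sample can be handed to any estimator. A linear sketch can be merged across machines, and it can remove the dominant directions of the data from its error. We show that a sub-sample can have all of these properties. We give an unbiased reservoir of $m$ records whose error depends only on the distances of the influence vectors from their best subspace of dimension about $m/4$. The bound holds for every arrival order and every pattern of merges, and it has no logarithmic factors. It follows that the reservoir competes with every unbiased linear sketch of proportional size, even one designed from the full data. When the sampler also sees the full data, we find the exact price of sampling: a sub-sample of expected size $k$ matches any unbiased $k$-row sketch on all tasks at once, up to a factor $\pi/2$ in variance. This constant is sharp.

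## 1 Introduction

When a dataset is too large to keep, one must decide what to keep in its place. Two common answers are a weighted sub-sample and a linear sketch. A sub-sample consists of real records, so existing software runs on it unchanged. A sketch appears to be the more accurate summary, since it can spend some of its rows on recording important directions exactly. We ask how much is lost by insisting on a sub-sample.

Ting and Brochu [21] reduced sub-sampling for an asymptotically linear estimator to estimating a sum of influence vectors $a_1,\dots,a_n$. They showed that probabilities proportional to $\|a_i\|$ are optimal when records are drawn independently. With $m$ records, the mean squared error is then about $(\sum_i\|a_i\|)^2/m$. This can be arbitrarily worse than a sketch. For instance, if the $a_i$ span at most $m$ dimensions, a sketch with $m$ rows has no error.

We propose a dependent design. Whenever a reservoir holds $m+1$ records, start a Brownian motion at their weighted mean, inside the simplex formed by their influence vectors. When it reaches a facet, discard the opposite record and use the barycentric coordinates as the new relative weights. We prove that this rule replaces $\|a_i\|$ in the error by the distance from $a_i$ to $L$, for every subspace $L$ of dimension at most $m/4-1$. The rule never estimates $L$.

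We then show that these distances also limit every unbiased linear sketch. The reservoir is therefore within constant factors of the best such sketch on each dataset. A second design, which reads all the data first, loses nothing in size and at most a factor $\pi/2$ in variance.

### 1.1 Related work

Optimal independent designs are studied in [21, 24], and stratification by influence in [23]. Dependent designs that balance covariates include the cube method [9], sub-isotropic rounding [2], and the Gram–Schmidt walk [3, 13]. Recombination [14] matches a chosen set of test functions exactly. Unbiased sparsification is solved for separable and permutation-invariant losses in [4], and is studied with protected block totals in [25]. These works do not compare a sample with an arbitrary sketch.

Among mergeable summaries [1], VarOpt [8] is optimal for orthogonal vectors, and Unbiased Space Saving [20] treats repeated coordinate vectors. Halving methods [7, 10, 15] treat general vectors and can process a stream through a hierarchy of buffers, but their bounds involve the largest norm or logarithmic factors. Bounds in terms of a residual are known for heavy hitters [6] and for Frequent Directions [12], neither of which is an unbiased sample. Theorem 1 is a sampling counterpart of those two bounds. Like them, it spreads each loss over many directions, so that little of it falls in any small subspace.

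Several of our tools are borrowed. Brownian motion in a polytope is a standard device in discrepancy theory [17]. The potential in Appendix A is a ridge form of Lewis's determinant functional [16]. Lemma 4 extends an inequality of Fiedler [11] by means of Tsirelson's representation of correlation matrices [22]. The offline design uses the regression directions of the Gram–Schmidt walk, with a different step rule and potential. The lower bound for sketches is related to unbiased low-rank approximation [5].

## 2 Influence functions and linear sketches

### 2.1 Influence for many tasks

Suppose an estimator has influence function $\psi$, and put $a_i=\psi(x_i)/n$. Giving record $i$ the weight $W_i$ changes the estimate, to first order, by
$$Z=\sum_{i=1}^n (W_i-1)\,a_i .$$
Our theorems are finite-sample statements about $Z$. For means and totals, $Z$ is the whole error. For other estimators it is the linear term, and we make no claim about the remainder.

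The $a_i$ are arbitrary fixed vectors in a real Hilbert space. The dimension is often large even for a small model, because one sample must serve many quantile levels, subgroups or tuning parameters. Only finitely many vectors occur, so we work in $\mathbb R^D$. Write $A$ for the matrix with columns $a_i$, and put $K=A^\top A$.

### 2.2 Linear sketches

A *task* is a vector $q\in\mathbb R^n$, such as a row of $A$. An *unbiased linear sketch* for a set $\mathcal Q$ of tasks consists of a random matrix $\Pi$ with $n$ columns and, for each $q\in\mathcal Q$, a square-integrable random vector $\hat q$ in the row space of $\Pi$ with $\mathbb E\hat q=q$. On input $y\in\mathbb R^n$, the sketch stores $\Pi y$ and reports $\hat q\cdot y$. Its *size* is the expected number of rows of $\Pi$.

The sketch may depend on all the influence vectors. The definition thus covers Gaussian projections, CountSketch, leverage sampling, and any of these combined with exact principal components or control variates.

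A sketch that had to handle only $y=\mathbf 1$ could simply store the answer. We therefore measure its variance over all sign patterns:
$$v(q)=\max_{\sigma\in\{\pm1\}^n}\operatorname{Var}(\hat q\cdot\sigma),\qquad V=\max_{\sigma\in\{\pm1\}^n}\mathbb E\|(\hat A-A)\sigma\|^2 .$$
Here $\hat A$ collects the estimates of the rows of $A$. In regression, this means that the guarantee may not rely on the signs of the residuals. A variance bound for all sub-datasets $y\in\{0,1\}^n$ implies one for all signs that is at most four times larger.

## 3 Sampling design and estimation from samples

### 3.1 Estimation from samples

A *design* is a random vector $W\in[0,\infty)^n$ with $\mathbb EW=\mathbf 1$. The sample consists of the records with $W_i>0$, and $|W|_0$ denotes their number. Every weighted total is then unbiased, whether or not it was considered when the sample was drawn. Unlike a Horvitz–Thompson weight, $W_i$ may depend on which other records are kept.

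### 3.2 A mergeable design

Each record has a fixed measure of size $c_i>0$, by default $c_i=1$, and starts with weight $w_i=1$. A *reduction step* acts on a set $S$ of $m+1$ records with positive weights. Let
$$\mathcal V=\Big\{\delta\in\mathbb R^S:\ \sum_{i\in S}c_i\delta_i=0\Big\},$$
where vectors in $\mathbb R^S$ are extended by zero.

1. If some nonzero $\delta\in\mathcal V$ has $A\delta=0$, move to a random endpoint of the segment $\{w+t\delta: w+t\delta\ge0\}$, chosen to have mean $w$.
2. Otherwise, $\|A\delta\|$ is a Euclidean norm on $\mathcal V$. Run standard Brownian motion for this norm in $w+\mathcal V$ until a weight reaches zero.

Records of weight zero are discarded. A reservoir performs a step whenever it holds $m+1$ records. To merge two reservoirs, insert the records of one into the other, one at a time and with their current weights.

### 3.3 An offline design

Suppose $K$ is positive definite. Start from $w=\mathbf 1$ and any penalties $p_i\ge0$. Let $S$ be the current support of $w$, and let $P=\operatorname{diag}(p)$. While some $i\in S$ has $p_i>0$, put $S'=S\setminus\{i\}$ and define $\delta\in\mathbb R^S$ and scalars $\beta,\alpha,\tau$ by
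$$\delta_i=1,\quad \delta_{S'}=-(K_{S'}+P_{S'})^{-1}K_{S'i},\quad \beta=\delta^\top K\delta,\quad \alpha=\beta+\sum_{j\in S'}p_j\delta_j^2,\quad \tau=\frac{\sqrt\beta}{\alpha}.$$

1. If $w_i\ge\tau$, set $p_i=0$.
2. Otherwise, move to a random endpoint of $\{w+t\delta: w+t\delta\ge0,\ w_i+t\le\tau\}$, chosen to have mean $w$. If the new $w_i$ is positive, set $p_i=\sqrt\beta/w_i-\alpha$.

For orthogonal $a_i$, this keeps record $i$ independently with probability $\min(1,\|a_i\|)$. After rescaling the $a_i$, that is the influence-proportional design of [21].

### 3.4 Computation

Both designs use only inner products of influence vectors. The offline design solves at most $2n$ linear systems. A reduction step can be carried out by walk on spheres [18] in $O(m^3\log(1/\epsilon))$ expected arithmetic operations. This version is still exactly unbiased. Each of its steps adds at most $\epsilon$ times the squared diameter of the simplex to the mean squared error (Appendix A.4).

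## 4 Examples

Both examples apply Theorem 1 of the next section with $c_i=1$.

### 4.1 Quantile regression at all levels

In a linear quantile model with $d$ predictors, the influence vectors are the functions
$$a_i(\tau)=n^{-1}\Sigma_\tau^{-1}x_i\,\big(\tau-1\{U_i\le\tau\}\big).$$
Here $U_i\in[0,1]$ is the conditional rank of the response, and $\Sigma_\tau$ is the Hessian of the risk at level $\tau$. Use the $L^2$ norm over an interval of levels on which $\|\Sigma_\tau^{-1}\|\le b$.

Divide the interval into $j$ equal pieces. Let $L$ consist of the functions $\Sigma_\tau^{-1}(\tau u+f(\tau))$, where $u\in\mathbb R^d$ and $f$ is constant on each piece. Then $\dim L\le d(j+1)$ and $\operatorname{dist}(a_i,L)^2\le b^2\|x_i\|^2/(n^2j)$. For $m\ge20d$ we may take $j\ge m/(10d)$, which gives
$$\mathbb E\|Z\|^2\le \frac{10^5\,d\,b^2}{m^2}\cdot\frac1n\sum_i\|x_i\|^2 .$$
Independent sampling has error of order $1/m$ when $m\ll n$. For a fixed model, the reservoir's linear error is negligible beside the statistical error $1/n$ once $m\gg\sqrt n$.

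### 4.2 Counts by key

Let $a_i$ be the coordinate vector of the key of record $i$. Let $\rho$ be the number of records outside the $\lfloor m/4\rfloor-1$ most frequent keys. The reservoir estimates the total count of any fixed set of $j$ keys without bias. With probability $0.9$, the error is $O(\sqrt j\,\rho/m)$. For $j=1$ this has the form of the tail bound in [6].

## 5 Error analysis

The first theorem covers every stream and every pattern of merges. Records that have not yet been read simply have weight one. All proofs are in the appendices.

**Theorem 1.** *Let $m\ge4$. Let $W$ result from any sequence of reduction steps, where each set $S$ may depend on the earlier steps. Then $W$ is a design. For any subspace $L$ with $\dim L\le m/4-1$, put*
$$r_i=\operatorname{dist}(a_i,L),\qquad \rho=\sum_i r_i,\qquad Q=\Big(\sum_i c_i\Big)\sum_i\frac{r_i^2}{c_i}.$$
*Then, for every unit vector $e$ and every $\eta\in(0,1)$,*
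$$\mathbb E\|Z\|^2\le\frac{10^4\,Q}{m},\qquad \mathbb E\langle e,Z\rangle^2\le\frac{10^4\,Q}{m^2},\tag{1}$$
$$\mathbb P\Big(\|Z\|>\frac{200\rho}{\eta\sqrt m}\Big)\le\eta,\qquad \mathbb P\Big(|\langle e,Z\rangle|>\frac{200\rho}{\eta m}\Big)\le\eta.\tag{2}$$

The quantity $Q/m$ is the usual variance bound for sampling proportional to $c_i$, applied to the residuals alone. The bounds (2) hold whatever sizes $c_i$ are used.

Both powers of $m$ in (1) are optimal. Take $n=2m$ orthonormal vectors, $c_i=1$ and $L=\{0\}$, so that $Q=4m^2$. Since $\mathbb EW_i^2\ge1/\mathbb P(W_i>0)$, every design with at most $m$ records has $\mathbb E\|Z\|^2\ge 2m$. In particular, some coordinate has variance at least $1$.

**Theorem 2.** *Suppose the rows of $A$ have an unbiased linear sketch of size at most $k$, where $k>0$, with variance $V$. If $m\ge16k+4$, then the weights in Theorem 1 satisfy*
$$\mathbb P\big(\|Z\|>300\sqrt V/\eta\big)\le\eta\qquad\text{for all }\eta\in(0,1).$$

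The reservoir does not need to know the sketch. With access to all the data, the comparison becomes exact.

**Theorem 3.** *Let $\mathcal Q\subseteq\mathbb R^n$ be any set of tasks that contains the record count $\mathbf 1$. For every unbiased linear sketch for $\mathcal Q$ of size at most $k$, there is a design with*
$$\mathbb E|W|_0\le k\qquad\text{and}\qquad \operatorname{Var}(q\cdot W)\le\frac\pi2\,v(q)\quad\text{for all }q\in\mathcal Q.$$
*The statement is false for every constant smaller than $\pi/2$.*

Any sketch can be made to support the record count with one extra row.

## 6 Conclusion

For sums of influence vectors, an unbiased linear sketch has only a constant-factor advantage over a sample of real records. Offline, the factor is exactly $\pi/2$ in variance. It stays bounded when the sample must be built in one pass, or by arbitrary merges, with no knowledge of the remaining data.

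Some questions remain. The constants in Theorems 1 and 2 are large, and we have not tested the designs empirically. Theorem 2 bounds the error in probability, and we do not know whether it holds in mean square for some mergeable design. Theorem 3 controls the expected size, and its design for many tasks at once comes from a compactness argument.

## A Proof of Theorem 1

We build a potential from the weights of all $n$ records, including those unread or held elsewhere. We then show that it falls at a steady rate whichever $m+1$ records are being reduced.

### A.1 Two lemmas

Write $\circ$ for the entrywise product. A correlation matrix is a real positive semidefinite matrix with unit diagonal.

**Lemma 4.** *Let $M$ and $C$ be real positive semidefinite $N\times N$ matrices with $M^{1/2}CM^{1/2}\preceq I$. For every correlation matrix $R$,*
$$\operatorname{tr}\big(C(M\circ R)\big)\ge2\operatorname{tr}(CM)-N.$$

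*Proof.* We may assume $M\succ0$. Otherwise use $M+\epsilon I$ and $C/(1+\epsilon\|C\|)$, and let $\epsilon\to0$.

Write $R_{ij}=\langle u_i,u_j\rangle$ with unit vectors $u_i\in\mathbb R^N$. Take pairwise anticommuting Hermitian matrices $\gamma_1,\dots,\gamma_N$ of some order $h$, with $\gamma_l^2=I$. Put $\Gamma_i=\sum_l u_{il}\gamma_l$. Then $\Gamma_i^2=I$ and $\operatorname{tr}(\Gamma_i\Gamma_j)=hR_{ij}$. Let $\Gamma$ be block diagonal with blocks $\Gamma_i$, and set
$$\tilde M=M\otimes I_h,\qquad \Theta=\tilde M^{1/2}\Gamma\tilde M^{-1/2},\qquad Y=(M^{1/2}CM^{1/2})\otimes I_h .$$
The matrix $\Gamma\tilde M\Gamma$ has blocks $M_{ij}\Gamma_i\Gamma_j$. Hence
$$\operatorname{tr}(Y\Theta^*\Theta)=h\operatorname{tr}\big(C(M\circ R)\big).$$

Since $\Theta^2=I$, the inverse of $\Theta^*\Theta$ is $\Theta\Theta^*$, which has the same spectrum. So the ordered eigenvalues of $\Theta^*\Theta$ satisfy $\lambda_j\lambda_{j'}=1$, where $j'=Nh+1-j$. Let $y_j\in[0,1]$ be the diagonal entries of $Y$ in a corresponding orthonormal eigenbasis. Then
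$$y_j\lambda_j+y_{j'}\lambda_{j'}\ge2\sqrt{y_jy_{j'}}\ge2y_jy_{j'}\ge2(y_j+y_{j'}-1).$$
Summing over $j$ gives $\operatorname{tr}(Y\Theta^*\Theta)\ge2\operatorname{tr}Y-Nh$. Divide by $h$. ∎

The second lemma is a form of the classical minimum principle.

**Lemma 5.** *Let $\Omega$ be a bounded open convex set, and let $f$ be continuous on its closure. Suppose that near each $z\in\Omega$ there is a $C^2$ function $g\ge f$ with $g(z)=f(z)$ and $\Delta g(z)\le-2\theta$. Then Brownian motion $(z_t)$ started at $z\in\Omega$, with exit time $T$, satisfies*
$$\mathbb Ef(z_T)+\theta\,\mathbb ET\le f(z).$$

*Proof.* Adding $\theta\|z\|^2/\dim\Omega$ to $f$ reduces the claim to $\theta=0$. The function $u(z)=\mathbb E_zf(z_T)$ is harmonic. Since $\Omega$ is convex, $u$ is continuous on the closure and equals $f$ on the boundary.

Let $\epsilon>0$. At an interior minimum of $f-u-\epsilon\|z\|^2$, the function $g-u-\epsilon\|z\|^2$ would have a local minimum and a negative Laplacian, which is impossible. So the minimum lies on the boundary. Letting $\epsilon\to0$ gives $f\ge u$. ∎

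### A.2 The potential

Let $\ell=\dim L$. Let $x_i$ be the projection of $a_i$ onto $L^\perp$, so that $\|x_i\|=r_i$. Put
$$N=m+1,\qquad \mu=m-1-2\ell,\qquad \kappa=\mu/3,\qquad \nu=9N+2\kappa .$$
Then $\mu\ge m/2+1$ and $\nu\le19\mu$. For $y\in[0,\infty)^n$ define
$$\Lambda(y)=\inf_{b_i>0}\Big\{\sum_i b_iy_i+\log\det\Big(I+\sum_i\frac{y_i}{b_i}x_ix_i^\top\Big)\Big\}.$$
Indices with $y_ir_i=0$ can be omitted from both sums. Taking $b_i=r_i$ shows that $0\le\Lambda(y)\le2\sum_ir_iy_i$.

As an infimum of continuous concave functions, $\Lambda$ is concave and upper semicontinuous. A finite concave function on a polyhedron is also lower semicontinuous, so $\Lambda$ is continuous.

Fix $\epsilon>0$ and define
$$\rho(w)=\sum_ir_iw_i,\qquad s(w)=\frac{\rho(w)+\epsilon}{\kappa},\qquad F(w)=s(w)^2\Big[\Lambda\Big(\frac{w}{s(w)}\Big)-\nu\Big].$$
Since $0\le\Lambda(w/s)\le2\kappa\le\nu$, we have
$$-\nu s(w)^2\le F(w)\le0.\tag{3}$$

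**A smooth majorant.** Fix a set $S$ of $N$ records and a point $w$ that is positive on $S$. Omit the indices with $w_ir_i=0$. The infimum defining $\Lambda(w/s)$ is attained, because the objective diverges when any $b_i$ tends to $0$ or $\infty$. At a minimizer $b$, put
$$G=\frac1s\sum_i\frac{w_i}{b_i}x_ix_i^\top,\qquad B=(I+G)^{-1},\qquad H=GB=I-B.$$
Stationarity gives $b_i^2=x_i^\top Bx_i\le r_i^2$. Therefore
$$\operatorname{tr}H=\frac1s\sum_iw_ib_i\le\kappa,\qquad \log\det(I+G)\le\Lambda(w/s)\le2\kappa.\tag{4}$$
Now hold $b$ fixed and let the weights in $S$ vary. The function
$$g=s\sum_ib_iw_i+s^2\log\det(I+G)-\nu s^2$$
is smooth, lies above $F$, and equals $F$ at the chosen point.

**Its second derivative.** Take a direction $\delta\in\mathbb R^S$. Let $\dot s$ be the derivative of $s$ in that direction, and put
$$X=B^{1/2}\Big(\sum_{i\in S}\frac{\delta_i}{b_i}x_ix_i^\top\Big)B^{1/2}.$$
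Then $\operatorname{rank}X\le N$ and $\operatorname{tr}X=\sum_ib_i\delta_i$. The derivatives of $G$ satisfy $sB^{1/2}\dot GB^{1/2}=X-\dot sH$ and $\ddot G=-2\dot s\dot G/s$. Differentiating $g$ twice gives
$$\ddot g=4\dot s\operatorname{tr}X+2\dot s^2\big(\log\det(I+G)-\operatorname{tr}H\big)-\|X-\dot sH\|_F^2-2\nu\dot s^2 .$$
Since $0\preceq H\preceq I$, we have $|\operatorname{tr}(X(4I+2H))|\le6\sqrt N\|X\|_F$. With (4), this yields
$$\ddot g\le-\|X\|_F^2+6\sqrt N\,|\dot s|\,\|X\|_F-18N\dot s^2\le-\tfrac12\|X\|_F^2.\tag{5}$$

**Its Laplacian.** Suppose the step on $S$ is of the second kind. For $i,j\in S$, let $M_{ij}=x_i^\top Bx_j$ and $R_{ij}=M_{ij}/(b_ib_j)$. On indices with $r_i=0$, extend $R$ by an identity block. Then $R$ is a correlation matrix, and
$$\|X\|_F^2=\delta^\top(M\circ R)\,\delta.$$

Choose a basis $\delta^1,\dots,\delta^m$ of $\mathcal V$ for which the vectors $e_j=A\delta^j$ are orthonormal. Put $C=\sum_j\delta^j(\delta^j)^\top$. If $P_L$ is the projection onto $L$, then
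$$(\delta^j)^\top M\delta^l=\langle e_j,(B-P_L)e_l\rangle,\qquad 0\preceq B-P_L\preceq I.$$
Hence $M^{1/2}CM^{1/2}\preceq I$. Since $I-(B-P_L)=H+P_L$, (4) also gives $\operatorname{tr}(CM)\ge m-\kappa-\ell$. By Lemma 4,
$$\operatorname{tr}\big(C(M\circ R)\big)\ge2(m-\kappa-\ell)-(m+1)=\mu/3.$$
Summing (5) over the basis shows that the Laplacian of $g$ on $w+\mathcal V$ is at most $-\mu/6$ at the chosen point.

### A.3 Completing the proof

Realize each step of the first kind as a one-dimensional Brownian motion on its segment. The weights then form a bounded continuous martingale that preserves $\sum_ic_iw_i$. There are at most $n$ steps. In particular, $W$ is a design.

Let $T$ be the total duration of the steps of the second kind. During these steps, $Z$ moves as a standard Brownian motion in an $m$-dimensional subspace. During the other steps it is constant. Thus
$$\mathbb E\|Z\|^2=m\,\mathbb ET,\qquad \mathbb E\langle e,Z\rangle^2\le\mathbb ET.\tag{6}$$

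Apply Lemma 5 to $F$ at each step, conditionally on the past. By (5) we may take $\theta=0$ for the first kind, and by the Laplacian bound we may take $\theta=\mu/12$ for the second. Summing over the steps and using (3),
$$\frac{\mu}{12}\,\mathbb ET\le F(\mathbf 1)-\mathbb EF(W)\le\nu\,\mathbb Es(W)^2 .$$
Letting $\epsilon\to0$ gives
$$\mathbb ET\le\frac{12\cdot19\cdot9}{\mu^2}\,\mathbb E\rho(W)^2\le\frac{10^4}{m^2}\,\mathbb E\rho(W)^2.\tag{7}$$
By Cauchy–Schwarz, $\rho(W)^2\le(\sum_ic_iW_i)\sum_iW_ir_i^2/c_i$. The first factor equals $\sum_ic_i$, so $\mathbb E\rho(W)^2\le Q$. This proves (1).

For (2) we may assume $\rho>0$, since otherwise (1) gives $Z=0$. Put $t=2/\eta$, and halt the whole process if $\rho(w)$ reaches $t\rho$. By Doob's inequality, this happens with probability at most $1/t$.

Each step of the halted process is still an exit from a bounded convex set, so (6) and (7) apply to it. Its final weights satisfy $\mathbb E\rho(W)^2\le t\rho\,\mathbb E\rho(W)=t\rho^2$. By Markov's inequality, its error exceeds $100t\rho/\sqrt m$ in norm with probability at most $1/t$. The same holds for the threshold $100t\rho/m$ in direction $e$. Adding the probability of halting proves (2). ∎

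### A.4 The finite implementation

Replace the Brownian motion by repeated jumps, each uniform on the largest sphere in the simplex centered at the current point. Lemma 5 applies to each ball.

A jump multiplies the distance to the boundary by at most $1+u$, where $u$ is a coordinate of a uniform unit vector in $\mathbb R^m$. On $[-1,1]$ we have $\sqrt{1+u}\le1+u/2-u^2/16$. So the expected square root of the distance shrinks by a factor $1-1/(16m)$ at each jump. The initial distance is at most the smallest height of the simplex. Hence some barycentric coordinate is at most $\epsilon$ after $O(m\log(1/\epsilon))$ expected jumps. Each jump costs $O(m^2)$ after one matrix factorization.

Finish with a mean-zero move, along the line through the corresponding vertex, to that vertex or to the opposite facet. Its variance is at most $\epsilon$ times the squared diameter. By (5) it does not increase $\mathbb EF$, so (7) still holds.

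## B Proofs of Theorems 2 and 3

For positive penalties $p$, now put
$$G=\sum_i\frac{a_ia_i^\top}{p_i},\qquad B=(I+G)^{-1},\qquad H=GB,$$
$$J(p)=\sum_ip_i+\operatorname{tr}\big(K(K+P)^{-1}\big)=\sum_ip_i+\operatorname{tr}H .$$
We show that $\inf_pJ(p)$ is an upper bound on the cost of sampling and a lower bound on the cost of sketching.

### B.1 The offline design

**Lemma 6.** *If $K\succ0$, the procedure of Section 3.3 stops within $2n$ steps. It returns a design with $\mathbb E|W|_0+\mathbb E\|Z\|^2\le J(p)$.*

*Proof.* Each step removes a record or sets a positive penalty to zero, and neither change is reversed. This bounds the number of steps. The weights form a nonnegative martingale. Consider
$$\Psi=(w-\mathbf 1)^\top K(w-\mathbf 1)+\sum_{j\in S}p_jw_j^2+\operatorname{tr}\big(K_S(K_S+P_S)^{-1}\big).$$
It starts at $J(p)$ and ends at $\|Z\|^2+|W|_0$. It suffices to show that no step increases its expectation.

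Block inversion gives
$$(K_S+P_S)^{-1}=\big[(K_{S'}+P_{S'})^{-1}\oplus0\big]+\frac{\delta\delta^\top}{\alpha+p_i}.$$
So the trace term for $S$ exceeds the one for $S'$ by $\beta/(\alpha+p_i)$. This holds for any index. In particular, removing a record of weight zero cannot increase $\Psi$.

Move along $w+t\delta$, write $u=w_i+t$, and replace $p_i$ by $x\ge0$. Apart from the term $xu^2$, the coefficient of $t^2$ in $\Psi$ is $\alpha$. Hence, for an affine function $f$,
$$\Psi=f(u)+(\alpha+x)u^2+\frac{\beta}{\alpha+x}\ \ge\ f(u)+2u\sqrt\beta .$$

If $w_i\ge\tau$, the middle expression at $u=w_i$ is nondecreasing in $x$. Setting $p_i=0$ then does not increase $\Psi$.

Otherwise both endpoints have $u\in[0,\tau]$. For $u>0$, the choice $x=\sqrt\beta/u-\alpha\ge0$ attains the affine lower bound. For $u=0$, removing $i$ attains it. Since the move has mean zero, the new expectation is at most $f(w_i)+2w_i\sqrt\beta$, which is at most the old value of $\Psi$. ∎

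For singular $K$, apply the lemma to $K+\epsilon I$. The bound then holds up to an arbitrarily small error.

### B.2 The lower bound for sketches

We use the little Grothendieck inequality [19]. If $\Sigma\succeq0$ and the rows of $U$ have norm at most $1$, then
$$\operatorname{tr}(U^\top\Sigma U)\le\frac\pi2\max_{\sigma\in\{\pm1\}^n}\sigma^\top\Sigma\sigma .$$

**Lemma 7.** *Suppose the rows of $A$ have an unbiased linear sketch of size at most $k$, with variance $V$. For every $\epsilon>0$ there are positive penalties with $\|Ba_i\|\le p_i$ for all $i$ and*
$$J(p)\le k+\frac\pi2V+n\epsilon.$$

*Proof.* Minimize $J$ over $[\epsilon,\infty)^n$. Since $\partial J/\partial p_i=1-\|Ba_i\|^2/p_i^2$, we have $\|Ba_i\|\le p_i$, with equality when $p_i>\epsilon$. Thus
$$\sum_ip_i\le\sum_i\frac{\|Ba_i\|^2}{p_i}+n\epsilon=\operatorname{tr}(H-H^2)+n\epsilon,$$
and so $J(p)\le2\operatorname{tr}H-\|H\|_F^2+n\epsilon$.

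Let $U$ have rows $(Ba_i/p_i)^\top$, so that $AU=H$. The square matrix $Y=\hat AU$ has mean $H$ and expected rank at most $k$. Applying $1+x^2\ge2x$ to its nonzero singular values gives $\operatorname{rank}Y+\|Y\|_F^2\ge2\operatorname{tr}Y$. Taking expectations,
$$2\operatorname{tr}H-\|H\|_F^2\le k+\mathbb E\|(\hat A-A)U\|_F^2\le k+\frac\pi2V.$$
The last step is the little Grothendieck inequality for $\Sigma=\mathbb E(\hat A-A)^\top(\hat A-A)$. ∎

### B.3 Proof of Theorem 2

Take any $V'>\pi V/2$, and multiply all the $a_i$ by $\sqrt{k/V'}$. For small $\epsilon$, Lemma 7 gives penalties with $J(p)\le2k$.

Let $L$ be spanned by the eigenvectors of $G$ with eigenvalue above $1$. Then
$$\dim L\le2\operatorname{tr}H\le4k\le m/4-1,\qquad \operatorname{dist}(a_i,L)\le2\|Ba_i\|\le2p_i.$$
Undoing the scaling gives $\rho\le4\sqrt{kV'}\le\sqrt{mV'}$. If $V>0$, take $V'=2V$ and apply (2). If $V=0$, apply (2) and let $V'\to0$. ∎

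### B.4 Proof of Theorem 3: existence

Put $u_q=\pi v(q)/2$. Fix a finite set $\mathcal Q_0\subseteq\mathcal Q$ that contains $\mathbf 1$, and fix numbers $\lambda_q\ge0$. Apply Lemmas 6 and 7 to the matrix with rows $\sqrt{\lambda_q}\,q^\top$. For this matrix $V\le\sum_q\lambda_qv(q)$, so
$$\inf_W\Big\{\mathbb E|W|_0+\sum_{q\in\mathcal Q_0}\lambda_q\operatorname{Var}(q\cdot W)\Big\}\le k+\sum_{q\in\mathcal Q_0}\lambda_qu_q.\tag{8}$$

Consider the vectors that dominate $\big(\mathbb E|W|_0,(\operatorname{Var}(q\cdot W))_{q\in\mathcal Q_0}\big)$ coordinatewise for some design. They form a convex set, because designs share the same mean and can be mixed.

If $(k,(u_q))$ were outside the closure of this set, a nonnegative linear functional would separate it strictly. A positive first coefficient would contradict (8). A zero first coefficient is ruled out by the design $W=\mathbf 1$. Hence, for every $\epsilon>0$, some design meets the size constraint and the variance constraints for $\mathcal Q_0$ up to $\epsilon$.

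The laws of these designs form a weakly compact set. Indeed, $W\ge0$ and the constraint for $q=\mathbf 1$ bound $\mathbb E\|W\|^2$. This gives tightness and preserves the mean in the limit. The functions $|w|_0$ and $(q\cdot(w-\mathbf 1))^2$ are nonnegative and lower semicontinuous, so the constraints also pass to the limit.

As $\mathcal Q_0$ and $\epsilon$ vary, these compact sets have the finite intersection property. Any law in their intersection is the required design.

### B.5 Proof of Theorem 3: sharpness

Fix integers $k\ge2$ and $h\ge1$. Let $t\to\infty$ and $N=t^3$. There are unit vectors $u_1,\dots,u_N\in\mathbb R^t$ with
$$|\langle u_i,u_j\rangle|\le t^{-1/4}\quad(i\ne j),\qquad \zeta:=\max_\sigma\Big\|\sum_i\sigma_iu_i\Big\|\le(1+o(1))\,N\sqrt{\frac2{\pi t}}.$$
To see this, draw the $u_i$ independently and uniformly. Each pair violates the first condition with probability at most $2e^{-\sqrt t/2}$. For the second, $\zeta=\sup_{\|x\|=1}\sum_i|\langle u_i,x\rangle|$, and each summand has mean $(1+o(1))\sqrt{2/(\pi t)}$. By symmetrization and contraction, the expected uniform deviation of the sum from its mean is at most $4\sqrt N=o(N/\sqrt t)$.

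Let the columns of $A$ be $h$ mutually orthogonal copies of this system. Then $n=hN$ and $D=ht$. The tasks are the $D$ rows of $A$ and the count.

Define a sketch with one row $\mathbf 1^\top$ and $k-1$ rows $g_l^\top A$, where the $g_l$ are independent standard Gaussian vectors. It returns the count exactly, and it estimates $x=A\sigma$ by $(k-1)^{-1}\sum_lg_l\langle g_l,x\rangle$. Coordinate $j$ has variance
$$\frac{\|x\|^2+x_j^2}{k-1}\le\frac{(h+1)\zeta^2}{k-1}.$$
Therefore
$$\sum_qv(q)\le(1+o(1))\,\frac2\pi\cdot\frac{h+1}{h}\cdot\frac{n^2}{k-1}.$$

Suppose a design satisfies the theorem with a constant $\gamma$ in place of $\pi/2$. Since $v(\mathbf 1)=0$, it has $\sum_iW_i=n$ almost surely. Hence
$$\|AW\|^2\ge\sum_iW_i^2-t^{-1/4}n^2\ge n^2\Big(\frac1{|W|_0}-t^{-1/4}\Big).$$
Also $\|A\mathbf 1\|^2\le h\zeta^2=o(n^2)$. By Jensen's inequality,
$$\sum_q\operatorname{Var}(q\cdot W)=\mathbb E\|AW\|^2-\|A\mathbf 1\|^2\ge n^2\Big(\frac1k-o(1)\Big).$$
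Letting $t\to\infty$ gives
$$\gamma\ge\frac\pi2\cdot\frac{h}{h+1}\cdot\frac{k-1}{k}.$$
Since $h$ and $k$ are arbitrary, $\gamma\ge\pi/2$. ∎
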